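# The Smallest Evidence Gap of Mean-Field Variational Approximation with a Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mean-field variational inference separates a parameter of interest from a nuisance parameter, the evidence lower bound (ELBO) misses the log evidence by an asymptotically constant gap. The gap vanishes for orthogonal parameters, but these generally do not exist when the parameter of interest is a vector. We determine how small the expected gap can be made by rewriting the nuisance parameter without looking at the data. We allow arbitrary measurable maps, auxiliary variables and dependence on the sample size $n$. For regular models the answer is $\kappa/\sqrt n$ to first order, both on average and in the minimax sense. Here $\kappa$ is an explicit norm of the curvature that obstructs orthogonalization. The bound is attained by orthogonalizing at a noisy copy of the parameter of interest. Smooth one-to-one reparametrizations also attain it when the nuisance parameter has dimension at least two. For a scalar nuisance parameter and non-zero curvature, no sequence of continuous reparametrizations makes the gap tend to zero uniformly.

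## 1. Introduction

Variational inference replaces a posterior distribution by the closest member of a tractable family in Kullback–Leibler (KL) divergence (Blei et al., 2017). The optimized objective, the ELBO, is often used in place of the log evidence when models are compared. The difference between the two is the minimal KL divergence, which we call the *evidence gap*.

For mean-field (MF) families, the large-sample theory in a fixed parametrization is well developed. Wang and Blei (2019) and Han and Yang (2019) prove normal approximations for the variational posterior, and Zhang and Yang (2023) find the limit of the gap. For $\theta=(\psi,\nu)$, the two-block family $q(\psi)q(\nu)$ and Fisher information $V$, their limit is

$$
C^*(\theta)=\frac12\log\frac{\det V_{\psi\psi}\,\det V_{\nu\nu}}{\det V}. \tag{1}
$$

An error of constant order preserves model selection consistency, but it distorts Bayes factors. It also depends on how the model is written. Xu (2026) documents reversals of model rankings caused by this dependence.

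A natural remedy is to keep the parameter of interest $\psi$ and rewrite the nuisance parameter $\nu$. The limit (1) vanishes exactly when the two blocks are orthogonal (Huzurbazar, 1950; Cox and Reid, 1987). For scalar $\psi$, an orthogonal nuisance parameter always exists locally. For vector $\psi$, the defining equations must satisfy an integrability condition, which generally fails (Amari, 1985; Cox and Reid, 1987).

A separate literature improves computation through non-centring (Papaspiliopoulos et al., 2007), auxiliary variables (Agakov and Barber, 2004), or transformations fitted to the observed data (Tan and Nott, 2013; Gorinova et al., 2020; Tan, 2021; Chen and Liu, 2025). We know of no result on the best accuracy obtainable from the way the model itself is written. The classical obstruction does not settle this, since it concerns exact orthogonality in one fixed smooth parametrization.

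This paper asks how small the gap can be made when orthogonal parameters do not exist. We show that the obstruction costs $\kappa/\sqrt n$, where $\kappa$ measures the failure of the integrability condition. Thus the constant (1) can always be removed without using the data. However, the gap of order $1/n$ (up to logarithms) enjoyed by orthogonal parameters is out of reach. The lower bound holds with its sharp constant over all measurable rewritings.

Section 2 defines the problem and the constant $\kappa$. Section 3 states the results, Section 4 works out examples, and Section 5 discusses what remains open. Proofs are in the Appendices.

**Notation.** We write $D(Q\|P)$ for the KL divergence and $\|P-Q\|_1$ for the $L^1$ distance between measures. Throughout,
$$\varepsilon=n^{-1/4},\qquad T=\log n .$$
The symbol $\widetilde O(\cdot)$ hides constants and fixed powers of $T$. The constant $C$ may change between occurrences.

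## 2. Mean-Field Approximation under Reparametrization

### 2.1. Representations and the Evidence Gap

Let $X^n$ be an i.i.d. sample from a density $p(x\mid\theta)$. The parameter $\theta=(\psi,\nu)$ ranges over a product of compact boxes $\Theta=\Theta_1\times\Theta_2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$ with interior $\Theta^\circ$, and $d=d_1+d_2$. We write $\pi$ for the prior density, $\ell_n$ for the log-likelihood, $\widehat\theta=(\widehat\psi,\widehat\nu)$ for its maximizer and $\Pi_n$ for the posterior.

A *representation* $\mathcal R$ of the model consists of:

- a standard Borel probability space $(\Lambda,\mu)$;
- a probability density $w(\psi,\lambda)$ relative to $d\psi\,\mu(d\lambda)$ on $\Theta_1\times\Lambda$;
- a measurable map $f$ such that $\theta=(\psi,f(\psi,\lambda))$ has density $\pi$ when $(\psi,\lambda)$ has density $w$.

The data depend on $(\psi,\lambda)$ only through $\theta$. Every representation therefore gives the same evidence $p(X^n)$ and the same posterior for $\theta$. A representation may depend on $n$, but not on $X^n$. We keep $\psi$ as one block because otherwise all of $\theta$ could be put into a single block.

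We call $\mathcal R$ a *reparametrization* if $\Lambda=\Theta_2$ with the uniform measure and each $f(\psi,\cdot)$ is a bijection. It is *continuous* if $(\psi,\lambda)\mapsto\theta$ is a homeomorphism, and *smooth* if this map is a $C^\infty$ diffeomorphism. In a general representation, $\lambda$ may also contain auxiliary variables.

Let $\widetilde\Pi_n$ be the posterior of $(\psi,\lambda)$. The evidence gap and its risk are

$$
G_n=\log p(X^n)-\operatorname{ELBO}=\inf_{Q_1,Q_2}D\big(Q_1\otimes Q_2\,\big\|\,\widetilde\Pi_n\big),\qquad R_n(\theta)=\mathbb E_\theta[G_n\wedge1].
$$

The truncation at one spares us moment conditions on very unlikely samples. Our lower bounds hold a fortiori without it.

### 2.2. Orthogonality and its Curvature

**Assumption 1 (Prior).** The density $\pi$ is smooth and positive on $\Theta$.

**Assumption 2 (Likelihood).** The model is identifiable, and $\ell(\theta;x)=\log p(x\mid\theta)$ is $C^3$ in $\theta$ on $\Theta$. Its derivatives of orders one to three are bounded by a function $\bar\ell(x)$ with $\sup_\theta\mathbb E_\theta e^{c\bar\ell(X)}<\infty$ for some $c>0$. The score has mean zero, and $V(\theta)=\mathbb E_\theta[\nabla\ell\,\nabla\ell^{\top}]=-\mathbb E_\theta[\nabla^2\ell]$ is smooth and positive definite.

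Put
$$
N=V_{\nu\nu},\qquad A=-V_{\nu\nu}^{-1}V_{\nu\psi},\qquad W=V_{\psi\psi}-V_{\psi\nu}V_{\nu\nu}^{-1}V_{\nu\psi}.
$$
Then $V=L^\top L$, where $L=(L_1,L_2)$ is given by
$$
L_1v=W^{1/2}v_\psi,\qquad L_2v=N^{1/2}(v_\nu-Av_\psi).
$$
The vector fields $H_i=L^{-1}(e_i,0)$, for $i\le d_1$, form a $V$-orthonormal basis of the directions orthogonal to the nuisance directions. An orthogonal nuisance parameter is one that is constant along every $H_i$.

Writing $DA[v]$ for the derivative of $A$ in the direction $v$, define vectors in $\mathbb R^{d_2}$ by

$$
M_{ij}=L_2\,DH_i[H_j]=N^{1/2}DA[H_j]\,W^{-1/2}e_i,\qquad B_{ij}=L_2[H_i,H_j]=M_{ji}-M_{ij}. \tag{2}
$$

By the Frobenius theorem, orthogonal nuisance parameters exist locally on an open set if and only if the curvature $B$ vanishes there.

Let $B^k$ be the antisymmetric $d_1\times d_1$ matrix formed by the $k$th components of the $B_{ij}$. Our constant is

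$$
\kappa(\theta)=\frac12\inf\Big\{\operatorname{tr}J+\sum_{k=1}^{d_2}\operatorname{tr}\big(E^kJ^{-1}E^{k\top}\big):\ J\succ0,\ \ E^k-E^{k\top}=B^k(\theta)\Big\}. \tag{3}
$$

**Lemma 1.** *We have $\kappa=\min\operatorname{tr}\big[(\sum_kE^{k\top}E^k)^{1/2}\big]$, where the minimum is over the $E^k$ allowed in (3). In particular, $\kappa$ is a norm of $B$ and is continuous in $\theta$. With $|B|^2=\sum_{i<j}|B_{ij}|^2$,*
$$|B|\le\kappa\le\sqrt{d_1/2}\;|B|,$$
*so $\kappa=|B_{12}|$ when $d_1=2$. When $d_2=1$, $\kappa$ is half the sum of the singular values of $B^1$.*

### 2.3. Normal Approximation

We use the following standard consequences of the assumptions. They concern $\theta$ only, so they do not depend on the representation.

**Lemma 2.** *Let $K\subset\Theta^\circ$ be compact.*

*(a) For each $\delta>0$, $\sup_{\theta\in\Theta}\mathbb P_\theta(|\widehat\theta-\theta|>\delta)=O(n^{-2})$.*

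*(b) Uniformly in $\theta_0\in K$, with $\mathbb P_{\theta_0}$-probability $1-O(n^{-2})$, we have $\sqrt n|\widehat\theta-\theta_0|\le C\sqrt T$ and the sample is regular in the following sense. With $x=\sqrt nL(\widehat\theta)(\theta-\widehat\theta)$,*
$$
\ell_n(\theta)-\ell_n(\widehat\theta)=-\tfrac12|x|^2+\widetilde O(\varepsilon^2)\ \text{ for }|x|\le T^2,\qquad \Pi_n(|x|>T)\le n^{-2},
$$
*and the posterior law of $x$ is within $\widetilde O(\varepsilon^2)$ of $N(0,I)$ in $L^1$.*

*(c) Suppose that $\phi$ and its derivatives up to order three are uniformly $\widetilde O(1)$. Then, uniformly in $\theta\in K$, with $Z\sim N(0,I_d)$,*
$$\mathbb E_\theta\,\phi\big(\sqrt n(\widehat\theta-\theta)\big)=\mathbb E\,\phi\big(L(\theta)^{-1}Z\big)+\widetilde O(\varepsilon^2).$$

Suppose that, on a product set $\mathcal B$, the posterior is proportional to $e^{\phi}\,dQ$, where $Q$ is a product probability measure on $\mathcal B$ and $\|\phi\|_\infty\le1$. Expanding $\log\mathbb E_Qe^\phi-\mathbb E_Q\phi$ gives

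$$
G_n\le D(Q\|\widetilde\Pi_n)=-\log\widetilde\Pi_n(\mathcal B)+\tfrac12\operatorname{Var}_Q(\phi)+O(\|\phi\|_\infty^3). \tag{4}
$$

If a fixed smooth parametrization is orthogonal at an interior point $\theta_0$, Lemma 2(b) allows $\phi=\widetilde O(\varepsilon^2)$, so $R_n(\theta_0)=\widetilde O(1/n)$. Orthogonality at one chosen point can always be arranged. As in the theory of efficient estimation, a lower bound must therefore average or maximize over $\theta$.

## 3. Theoretical Results

Assumptions 1 and 2 are in force from now on.

### 3.1. A Lower Bound for All Representations

**Theorem 1.** *For every sequence of representations and every continuous $\rho\ge0$ with compact support in $\Theta^\circ$,*
$$
\liminf_{n\to\infty}\ \sqrt n\int R_n(\theta)\rho(\theta)\,d\theta\ \ge\ \int\kappa(\theta)\rho(\theta)\,d\theta .
$$

The rate has a simple explanation. Each value of $\lambda$ determines a surface $\nu=f(\psi,\lambda)$, weighted by $w(\psi,\lambda)$. Suppose the weight is spread over a region of width $h$. Because of the curvature, the surface misses the orthogonal directions by an angle of order $h|B|$, which adds about $h^2|B|^2$ to the gap. On the other hand, $\lambda$ then locates $\psi$ to accuracy $h$, and this dependence adds about $1/(nh^2)$. The sum is smallest when $h$ is of order $n^{-1/4}$.

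The proof cannot assume that these surfaces have any regularity. It rests on two lemmas. The first bounds the gap below by a correlation.

**Lemma 3.** *Let $P$ be a law for $(\psi,\lambda)$ with marginals $P_1,P_2$, and let $G=\inf D(Q_1\otimes Q_2\|P)$. Then*
$$\|P-P_1\otimes P_2\|_1\le3\sqrt{2G}. \tag{5}$$
*Let $\zeta(\psi)$ and $a(\lambda)$ be vectors of norm at most $b$, where $b\ge1$. Suppose that $\mathbb E_P\zeta=0$ and $\mathbb E_P\zeta\zeta^\top\preceq\sigma I$. For $0<\varepsilon\le b^{-2}$ and an absolute constant $C$,*
$$
(1+Cb^4\varepsilon)(G\wedge1)\ \ge\ \varepsilon\,\mathbb E_P[a\cdot\zeta]-\tfrac12\sigma\varepsilon^2\,\mathbb E_P|a|^2-Cb^6\varepsilon^3 .
$$

The second is an uncertainty inequality for the problem that appears after rescaling. For $d_2=1$ it reduces to the lowest Landau level bound for a constant magnetic field (see Avron et al., 1978), and its proof uses the same commutator identity.

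**Lemma 4.** *Fix $\tau\in\Theta$. On $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with coordinates $(u,t)$, let*
$$\mathcal H_i=\partial_{u_i}+\alpha_i(u)\cdot\nabla_t,\qquad \alpha_i(u)=\sum_jM_{ij}(\tau)u_j .$$
*Let $p$ be a probability density with finite second moments under which $t$ given $u$ is $N(F(u),\sigma I)$, for a measurable $F$ and a constant $0<\sigma\le1$. If $\mathcal H_ip=s_ip$ in the sense of distributions, with $s\in L^2(p)$, then $\int|s|^2p\ge2\kappa(\tau)$.*

### 3.2. Representations that Attain the Bound

**Theorem 2.** *There is a sequence of representations such that, for every compact $K\subset\Theta^\circ$,*
$$
\limsup_{n\to\infty}\ \sup_{\theta\in K}\big\{\sqrt n\,R_n(\theta)-\kappa(\theta)\big\}\le0 .
$$
*They can be chosen to be reparametrizations. If $d_2\ge2$, they can be chosen to be smooth reparametrizations.*

The basic construction is explicit. Take $J(\theta)$ and $E(\theta)$ nearly optimal in (3), and let $E_{ij}=(E^k_{ij})_k$. Define a bilinear map $\Gamma(\theta)$ by

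$$
N^{1/2}\,\Gamma\big[W^{-1/2}e_i,\,W^{-1/2}e_j\big]=E_{ij}+M_{ij}. \tag{6}
$$

By (2), the constraint in (3) says exactly that $\Gamma$ is symmetric. Now add a noisy copy $\xi$ of $\psi$ to the model, and use $\lambda=(\xi,\eta)$ as the new nuisance parameter, where

$$
\begin{aligned}
\xi\mid\theta&\sim N\big(\psi,\ n^{-1/2}\,W^{-1/2}J^{-1}W^{-1/2}\big),\\
\nu&=\eta+A(\xi,\eta)(\psi-\xi)+\tfrac12\Gamma(\xi,\eta)[\psi-\xi,\psi-\xi].
\end{aligned} \tag{7}
$$

The variable $\xi$ behaves like a pilot estimate from $\sqrt n$ imaginary observations. The next lemma removes the auxiliary variable.

**Lemma 5.** *Fix $n$, $\delta>0$ and a representation whose density $w$ lies between two positive constants. There is a reparametrization whose risk exceeds that of the given representation by at most $\delta$ at every $\theta\in\Theta$. If $d_2\ge2$, it can be chosen smooth.*

The maps in Lemma 5 oscillate rapidly, so (7) is the form suited to computation.

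**Corollary 1.** *Let $\rho$ be as in Theorem 1, and let $U$ be a non-empty open set with closure in $\Theta^\circ$. Then*
$$
\sqrt n\,\inf_{\mathcal R}\int R_n\rho\ \longrightarrow\ \int\kappa\rho,\qquad\quad
\sqrt n\,\inf_{\mathcal R}\sup_{\theta\in U}R_n(\theta)\ \longrightarrow\ \sup_{\theta\in U}\kappa(\theta).
$$
*The limits are unchanged if $\mathcal R$ is restricted to reparametrizations or, when $d_2\ge2$, to smooth reparametrizations.*

Both limits follow from Theorems 1 and 2. For the second, take $\rho$ supported in the part of $U$ where $\kappa$ is nearly maximal. Neither limit depends on the prior.

**Remark 1 (Model comparison).** Suppose that two regular models both contain the true distribution at an interior point, and that each is written as in Theorem 2. By Markov's inequality, the difference of their ELBOs equals the log Bayes factor up to $O_p(n^{-1/2})$. In fixed parametrizations the error tends to a difference of two constants of the form (1).

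**Remark 2 (Use of the data).** Transformations fitted to the sample, such as those of Tan (2021), are not representations. Indeed, the choice $\lambda=\nu-A(\widehat\theta)\psi$ has gap $\widetilde O(1/n)$ on regular samples, by (4). Theorem 1 shows that access to the data is necessary for this accuracy when $B\neq0$.

### 3.3. A Scalar Nuisance Parameter

The condition $d_2\ge2$ in Theorem 2 cannot be dropped.

**Theorem 3.** *Let $d_2=1$, and let $U$ be an open set with closure in $\Theta^\circ$ on which $B$ is not identically zero. There is $c>0$ such that, for all large $n$, every continuous reparametrization satisfies $\sup_{\theta\in U}R_n(\theta)\ge c$.*

The reason is that the surfaces $\{\lambda=\text{const}\}$ are now ordered and cannot cross, whereas those in (7) can.

## 4. Examples

### 4.1. Generalized Linear Models

Consider a generalized linear model with known dispersion and known covariate distribution, such as probit regression. The information has the form $V(\theta)=\mathbb E[c(x^\top\theta)xx^\top]$. It is therefore the Hessian of a function $\Phi(\theta)$, whatever the link. The map $\nabla_\nu\Phi$ is constant along every $H_i$. Hence $\kappa=0$ for every split of the coefficients into two blocks.

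### 4.2. Regression with a Random Covariate

Let $x\sim N(\alpha,1)$ and $y\mid x\sim N(\nu+\beta x,I_{d_2})$. The parameter of interest is $\psi=(\alpha,\beta)$, and the intercept $\nu$ is the nuisance parameter. The information metric is
$$d\alpha^2+|d\beta|^2+|d\nu+\alpha\,d\beta|^2 .$$
The limit (1) equals $\frac{d_2}2\log(1+\alpha^2)$. Centring by $\lambda=\nu+\alpha\beta$ only changes it to $\frac12\log(1+|\beta|^2)$.

Give $\alpha$ the index $0$. Then $H_0=\partial_\alpha$ and $H_k=\partial_{\beta_k}-\alpha\,\partial_{\nu_k}$, so $|B|=\sqrt{d_2}$. The choice $E^k=e_ke_0^\top$ attains the lower bound in Lemma 1. Thus $\kappa\equiv\sqrt{d_2}$, and the smallest possible risk is asymptotically $\sqrt{d_2/n}$.

With a flat prior, a version of the construction can be evaluated exactly. Let $\xi\mid\theta\sim N(\alpha,h^2)$ and $\eta=\nu+\xi\beta$. Take $Q_1$ to be the marginal posterior of $\psi$, and $Q_2$ the conditional posterior of $(\xi,\eta)$ at $\psi=\widehat\psi$. If $S^2=n^{-1}\sum_i(x_i-\bar x)^2$, then
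$$
D(Q_1\otimes Q_2\|\widetilde\Pi_n)=\frac1{2nh^2}+\frac{d_2h^2}{2S^2}.
$$
At $h^2=(d_2n)^{-1/2}$ this is $\sqrt{d_2/n}\,(1+o_p(1))$, in agreement with Corollary 1. With a single response, Theorem 3 shows that no continuous redefinition of the intercept has even a uniformly vanishing risk.

## 5. Conclusion

The constant evidence gap of a two-block MF approximation can be removed by rewriting the nuisance parameter. The part that cannot be removed is $\kappa/\sqrt n$, which gives the classical obstruction to orthogonality an exact statistical cost.

Three questions remain. First, we have integrated out any local latent variables. If they form a further MF block, the limit of Zhang and Yang (2023) contains a missing-information term, and we have not determined the smallest excess over that term. Second, Theorem 3 concerns the worst case, and we do not know the best average risk of continuous reparametrizations when $d_2=1$. Third, our results concern the optimal ELBO and do not address the cost of computing it by coordinate ascent.

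## Appendix A. Proofs of Main Results

### A.1. Proof of Theorem 1

Write $g\prec g'$ if $g\ge0$ is smooth, has compact support in $\Theta^\circ$, and satisfies $g<g'$ on its support. Suppose the theorem fails. Then, along a subsequence, $r_n=\sqrt n\int R_n\rho$ tends to some $r<\int\kappa\rho$. Choose $g_0\prec g\prec\rho/\pi$ and $\delta>0$ such that

$$
r<\int(\kappa-2\delta)\,g_0\,\pi . \tag{8}
$$

Let $\mathbb E$ refer to the joint law in which $(\psi,\lambda)$ has density $w$ and $X^n$ is sampled at $\theta=(\psi,f(\psi,\lambda))$. Let $Z=(Z_1,Z_2)$ and $Z'$ be further independent $N(0,I_d)$ vectors. Define a smoothed estimator and its Gaussian counterpart by
$$
Y'=\widehat\theta+\varepsilon^2Z'/T,\qquad Y=\theta+\varepsilon^2\big(L(\theta)^{-1}Z+Z'/T\big).
$$
The conditional density $p_\lambda$ of $Y$ given $\lambda$ is smooth and positive. Put
$$s_i=\varepsilon\,H_i\cdot\nabla\log p_\lambda,\qquad s'=\varepsilon^2|\nabla\log p_\lambda|.$$
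Gaussian integration by parts in $Z$ gives

$$
\varepsilon^2\nabla\log p_\lambda(Y)=-\mathbb E\big[L(\theta)^\top Z\mid Y,\lambda\big]. \tag{9}
$$

In particular, $\mathbb E\,s'\le C$. Since $g\prec\rho/\pi$, Lemma 2(a) gives

$$
\sqrt n\,\mathbb E\big[g(\widehat\theta)(G_n\wedge1)\big]\le r_n+o(1). \tag{10}
$$

By Lemma 2(a) and (b), the event that $g(\widehat\theta)>0$ and the sample is not regular has probability $O(n^{-2})$.

**Step 1: the gap controls $s$.** Let $h_T(s)=\sup_{|a|\le T}(a\cdot s-|a|^2/2)$. We claim that

$$
\mathbb E\big[g(Y)\,h_T(s)\big]\le r_n+o(1). \tag{11}
$$

Take any measurable $a(y,\lambda)\in\mathbb R^{d_1}$ with $|a|\le T$. All error terms in this step are uniform in $a$. Let $\bar a(y,\lambda)$ and $\bar a_2(y,\lambda)$ be the averages over $Z'$ of $a$ and $|a|^2$, evaluated at $(y+\varepsilon^2Z'/T,\lambda)$. Then $|\bar a|^2\le\bar a_2$.

Let $\zeta_0=\sqrt n\,W(\widehat\theta)^{1/2}(\widehat\psi-\psi)$, replaced by zero when its norm exceeds $T$. For a regular sample, $\zeta_0$ has posterior mean $\widetilde O(\varepsilon^2)$ and covariance $I+\widetilde O(\varepsilon^2)$. Apply Lemma 3 with $b=2T$ to the centred $\zeta_0$ and to $\bar a(\widehat\theta,\cdot)$, and divide by $\varepsilon^2$. This gives
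$$
(1+o(1))\sqrt n\,(G_n\wedge1)\ge\mathbb E\big[\varepsilon^{-1}\bar a(\widehat\theta,\lambda)\cdot\zeta_0-\tfrac12\bar a_2(\widehat\theta,\lambda)\,\big|\,X^n\big]-\widetilde O(\varepsilon).
$$
Multiply by $g(\widehat\theta)$ and take expectations. The left side is bounded by (10). On the right we make three replacements, each at a cost of $\varepsilon^{-1}\widetilde O(\varepsilon^2)$.

1. Replace $g(\widehat\theta)$ and $W(\widehat\theta)$ by $g(\theta)$ and $W(\theta)$. Replace the truncation in $\zeta_0$ by a smooth cutoff in $x=\sqrt n(\widehat\theta-\theta)$ between radii $T$ and $2T$. Lemma 2(b) justifies both changes.
2. Condition on $(\psi,\lambda)$, so that the sample has law $\mathbb P_\theta$. The integrand and its first three derivatives in $x$ are $\widetilde O(1)$, because of the averaging over $Z'$. By Lemma 2(c), replace $x$ by $L(\theta)^{-1}Z$.
3. Remove the cutoff and replace $g(\theta)$ by $g(Y)$.

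The result is
$$
\mathbb E\Big[g(Y)\big\{\varepsilon^{-1}a(Y,\lambda)\cdot Z_1-\tfrac12|a(Y,\lambda)|^2\big\}\Big]\le r_n+o(1).
$$
For $Y\in\Theta$ we have $L(\theta)H_i(Y)=(e_i,0)+O(\varepsilon^2(|Z|+|Z'|))$. By (9), we may therefore replace $\varepsilon^{-1}Z_1$ by $-s$ at a cost of $\widetilde O(\varepsilon)$. The choice $a=-s\min(1,T/|s|)$ proves (11).

**Step 2: $p_\lambda$ is nearly Gaussian in the nuisance direction.** Let $v=\sqrt n(Y_\psi-\psi)$, and let $\gamma_y$ be the $N(0,W(y)^{-1})$ density. We claim that

$$
\mathbb E\Big[g(Y)\,\big\|\operatorname{Law}(v\mid Y,\lambda)-\gamma_Y\big\|_1\Big]\to0 . \tag{12}
$$

First consider the same quantity with $Y'$ in place of $Y$. By (5) and (10), the law of $\psi$ given $(X^n,\lambda)$ is close in $L^1$ to its marginal posterior, on average with weight $g(\widehat\theta)$. By Lemma 2(b), the marginal posterior of $\sqrt n(\widehat\psi-\psi)$ is close to $\gamma_{\widehat\theta}$. Also $Z'/T\to0$ in probability. Hence the claim holds for $Y'$ when we condition on $(X^n,Z',\lambda)$. By convexity it holds when we condition only on $(Y',\lambda)$.

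Next, the laws of $(\psi,\lambda,Y')$ and $(\psi,\lambda,Y)$ differ by $o(1)$ in $L^1$. To see this, average a bounded test function over $Z'$, apply Lemma 2(c), and exhaust $\Theta^\circ$ by compact sets. The quantity in (12) is a $2\|g\|_\infty$-Lipschitz function of this law, so (12) follows.

Let $p_\lambda(y,v)$ be the conditional density of $(Y,v)$ given $\lambda$. By (12) and Fubini's theorem, there are vectors $v_n$ with $|v_n|\le1$ and positive numbers $\beta_n\to0$ such that

$$
\Delta(y,\lambda)=\Big|\frac{p_\lambda(y,v_n)}{\gamma_y(v_n)\,p_\lambda(y)}-1\Big|\quad\text{satisfies}\quad\mathbb E[g(Y)\Delta]\le\beta_n^2 . \tag{13}
$$

The values of $y_\psi$, $v_n$ and $\lambda$ determine $\psi=y_\psi-\varepsilon^2v_n$, and hence $\theta$. Consequently, as a function of $y_\nu$, the density $p_\lambda(y,v_n)$ is a multiple of a single Gaussian density. Its centre is $f(\psi,\lambda)+O(\varepsilon^2)$ and its precision is $n\{N(\theta)+O(T^{-2})\}$.

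Put $\mathcal E=h_T(s)+c\,s'+\Delta/\beta_n$. By (8), (11) and (13), a sufficiently small constant $c>0$ gives

$$
\limsup_n\mathbb E[g(Y)\mathcal E]<\int(\kappa-2\delta)g_0\pi . \tag{14}
$$

**Step 3: selecting one window.** We use the anisotropic scaling of Rothschild and Stein (1976), with a localization modelled on the IMS formula (Cycon et al., 1987). Define
$$
S_\tau(y)=\big(\varepsilon^{-1}L_1(\tau)(y-\tau),\ \varepsilon^{-2}L_2(\tau)(y-\tau)\big).
$$
For continuous compactly supported $\phi$ we have, uniformly in $y$,

$$
I_n\phi(y):=\int g_0(\tau)\,\phi(S_\tau y)\,|\det DS_\tau|\,d\tau\ \longrightarrow\ g_0(y)\int\phi . \tag{15}
$$

Indeed, if $S_\tau y$ is bounded, then $|y-\tau|=O(\varepsilon)$ and $S_y\tau$ is also bounded. Substitute $(u,t)=S_y\tau$. A Taylor expansion gives $S_\tau y=(-u,-t+q_y(u))+O(\varepsilon)$, where $q_y$ is quadratic. The limiting map preserves volume, which proves (15).

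Fix a large number $m$. Let $\chi$ be the density of $N(0,m^2I_{d_1})\otimes N(0,m^4I_{d_2})$, and let
$$\omega(u,t)=1+|u/m|^4+|t/m^2|^4 .$$
The integral $\int\chi\omega$ does not depend on $m$, so we may assume that $m^{-1}\int\chi\omega<\delta$.

Let $\chi_n$ be $\chi$ times a continuous cutoff with values in $[0,1]$, equal to one on the ball of radius $\varrho_n$ and zero outside radius $2\varrho_n$. Let $\varrho_n\to\infty$ so slowly that $\varepsilon\varrho_n\to0$ and that $I_n\chi_n\to g_0$ and $I_n(\omega\chi_n)\to g_0\int\chi\omega$ uniformly. Since $g_0\prec g$, we have $I_n\chi_n\le g$ for large $n$.

Now integrate
$$
\int\big\{\mathcal E(y,\lambda)+m^{-1}\omega(S_\tau y)-\kappa(\tau)+\delta\big\}\,\chi_n(S_\tau y)\,p_\lambda(y)\,dy
$$
against $g_0(\tau)|\det DS_\tau|\,d\tau$ and the law of $\lambda$. The function $\kappa$ is continuous and $Y$ converges in law to $\pi$. By (14), the result is negative for large $n$. Hence the displayed integral is negative for some $\lambda_n$ and some $\tau_n\in\operatorname{supp}g_0$.

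Let $p_n$ be the multiple of $p_{\lambda_n}\circ S_{\tau_n}^{-1}$ for which $\int\chi_np_n=1$. In the coordinates $(u,t)=S_{\tau_n}y$, we have shown that

$$
\int\big(\mathcal E+\omega/m\big)\chi_np_n\le\kappa(\tau_n)-\delta . \tag{16}
$$

**Step 4: passing to the limit.** Pass to a subsequence along which $\tau_n\to\tau$. In the new coordinates, $\varepsilon H_i$ becomes
$$
\mathcal H_i^n=\big(L_1(\tau_n)H_i(y),\ \varepsilon^{-1}L_2(\tau_n)H_i(y)\big),\qquad y=\tau_n+L(\tau_n)^{-1}(\varepsilon u,\varepsilon^2t).
$$
Since $L_2H_i=0$, these fields converge in $C^1_{\rm loc}$ to the fields $\mathcal H_i$ of Lemma 4.

We have $\mathcal H_i^np_n=s_ip_n$, $|\nabla_tp_n|\le Cs'p_n$ and $|s|\le h_T(s)+\frac12$. Thus (16) bounds $p_n$ in $W^{1,1}_{\rm loc}$. By Rellich's theorem, a subsequence converges to some $p$ in $L^1_{\rm loc}$. The term $\omega/m$ in (16) gives tightness, so
$$\int\chi p=1,\qquad \int\chi\omega p\le m\max\kappa .$$

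For $a\in C_c^\infty$ and large $n$, (16) gives $\int\chi p_n(a\cdot s-|a|^2/2)\le\kappa(\tau_n)-\delta$. Integrate by parts and let $n\to\infty$. Since each $\mathcal H_i$ is divergence free,
$$
-\sum_i\int p\,\mathcal H_i(\chi a_i)-\frac12\int\chi|a|^2p\le\kappa(\tau)-\delta .
$$
By the Riesz representation theorem, $\mathcal H_ip=\bar s_ip$ for some $\bar s$ satisfying

$$
\int\chi|\bar s|^2p\le2\kappa(\tau)-2\delta . \tag{17}
$$

We next identify the dependence of $p$ on $t$. By (16), $\Delta p_n\to0$ in $L^1_{\rm loc}$. Also $\gamma_y(v_n)/\gamma_{\tau_n}(v_n)\to1$ locally uniformly in $(u,t)$. By Step 2, along a subsequence, $p$ is the almost everywhere limit of functions
$$
c_n(u)\exp\big\{-\tfrac12(t-F_n(u))^\top N_n(u)(t-F_n(u))\big\}.
$$
The matrices $N_n(u)$ are bounded above and below. Moreover, $N_n(u)\to I$ whenever $F_n(u)$ stays bounded, because the corresponding $\theta$ then tends to $\tau$.

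Fix a typical $u$ for which $p(u,\cdot)$ is not almost everywhere zero. The logarithms of these functions are quadratic polynomials in $t$ that converge on a set of positive measure. Their coefficients therefore converge, so $F_n(u)$ is bounded. It follows that
$$p(u,t)=c(u)\,e^{-|t-F(u)|^2/2}$$
for some measurable $c$ and $F$.

**Step 5: the contradiction.** Under the probability density $\chi p$, the variable $t$ given $u$ is Gaussian with covariance $(1+m^{-4})^{-1}I$. This density has finite second moments, and $\mathcal H_i(\chi p)=(\bar s_i+\mathcal H_i\log\chi)\chi p$. A direct calculation gives
$$\sum_i|\mathcal H_i\log\chi|^2\le C\omega/m^2,$$
with $C$ independent of $m$ and $\tau$. Lemma 4, (17) and Minkowski's inequality now yield
$$
\sqrt{2\kappa(\tau)}\le\sqrt{2\kappa(\tau)-2\delta}+\sqrt{C/m}.
$$
Hence $\delta\le\sqrt{2C\max\kappa/m}$. Since $\delta$ was fixed before $m$, this fails for large $m$. ∎

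### A.2. Proof of Theorem 2

Fix a compact $K\subset\Theta^\circ$ and $\delta>0$. We construct representations with $w$ bounded above and below for each $n$, such that $\sqrt nR_n\le\kappa+\delta+o(1)$ uniformly on $K$. A diagonal argument in $(K,\delta)$, followed by Lemma 5 with tolerance $1/n$, then proves the theorem.

**Construction.** Write $E^k=B^k/2+S^k$ with $S^k$ symmetric. Near any point of $\Theta$, some constant pair $(J,S)$ comes within $\delta$ of the infimum $\kappa$ in (3). The objective is jointly convex in $(J,S)$. A partition of unity therefore gives smooth $J(\theta)\succ0$ and $E(\theta)$ that come within $\delta$ of $\kappa$ everywhere.

Let $\Lambda=\Theta_1\times\Theta_2$ with the uniform measure. Draw $\xi$ from the Gaussian law in (7), conditioned to lie in $\Theta_1$. In the second line of (7), multiply the last two terms by $c_1(\xi,\eta)c_2(\psi-\xi)$. Here $c_1$ is a smooth cutoff supported in $\Theta^\circ$ and equal to one near $K$. The smooth cutoff $c_2$ equals one near zero, and its support is so small that $\|\partial_\eta f-I\|\le1/2$.

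Then $\eta\mapsto f(\psi,\xi,\eta)$ is a diffeomorphism of $\Theta_2$. If $p(\xi\mid\theta)$ denotes the conditional density of $\xi$, the prior density of $(\psi,\lambda)$ is
$$w\ \propto\ \pi(\theta)\,p(\xi\mid\theta)\,\det\partial_\eta f .$$
It is continuous and positive on a compact set.

**Local coordinates.** Let the true parameter lie in $K$, and take a sample in the event of Lemma 2(b). Matrices and vector fields without an argument are evaluated at $\widehat\theta$. Use the coordinates
$$
\zeta=\sqrt n\,W^{1/2}(\psi-\widehat\psi),\qquad u=\varepsilon^{-1}W^{1/2}(\widehat\psi-\xi),\qquad z=\sqrt n\,N^{1/2}\big(f(\widehat\psi,\lambda)-\widehat\nu\big).
$$
The first is a one-to-one function of $\psi$, and $(u,z)$ is a one-to-one function of $\lambda$. This change leaves $G_n$ unchanged.

Let $\mathcal B=\{|\zeta|,|u|,|z|\le2T\}$. On $\mathcal B$ both cutoffs equal one, and
$$\widehat\theta-(\xi,\eta)=\varepsilon\sum_ju_jH_j+\widetilde O(\varepsilon^2).$$
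We have $\partial_\psi f=A(\xi,\eta)+\Gamma(\xi,\eta)[\psi-\xi,\cdot\,]$. Hence (2) and (6) give
$$
N^{1/2}(\partial_\psi f-A)W^{-1/2}e_i=\varepsilon\sum_jE_{ij}u_j+\widetilde O(\varepsilon^2).
$$
Integrating from $\widehat\psi$ to $\psi$ gives

$$
\sqrt n\,L_2(\theta-\widehat\theta)=z+\varepsilon\sum_{i,j}\zeta_iE_{ij}u_j+\widetilde O(\varepsilon^2). \tag{18}
$$

The same derivation applies if the bound on $|z|$ is replaced by the same bound on the left side of (18).

Under the posterior, $\xi$ given $\theta$ keeps its prior law. Lemma 2(b) and a Gaussian tail bound therefore show that $|\sqrt nL(\theta-\widehat\theta)|\le T$ and $|u|\le2T$ with posterior probability $1-O(n^{-2})$. By (18), $\widetilde\Pi_n(\mathcal B)=1-O(n^{-2})$.

**Evaluation of the gap.** On $\mathcal B$,
$$\log p(\xi\mid\theta)=\text{const}-\tfrac12(u+\varepsilon\zeta)^\top J(u+\varepsilon\zeta)+\widetilde O(\varepsilon^2).$$
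The factor $\pi(\theta)$ is constant up to a factor $1+\widetilde O(\varepsilon^2)$. So is the remaining Jacobian, $\det\partial_\eta f(\psi,\lambda)/\det\partial_\eta f(\widehat\psi,\lambda)$.

Let $Q$ be the law $N(0,I)\otimes N(0,J^{-1})\otimes N(0,I)$ for $(\zeta,u,z)$, conditioned on $\mathcal B$. It is a product measure. By Lemma 2(b) and (18), the posterior on $\mathcal B$ is proportional to $e^\phi dQ$, where
$$
\phi=-\varepsilon\,\zeta^\top\Big(J+\sum_kz_kE^k\Big)u+\widetilde O(\varepsilon^2).
$$
Formula (4) now gives
$$
G_n\le\frac{\varepsilon^2}2\Big\{\operatorname{tr}J+\sum_k\operatorname{tr}(E^kJ^{-1}E^{k\top})\Big\}+\widetilde O(\varepsilon^3)\le\frac{\kappa(\widehat\theta)+\delta+o(1)}{\sqrt n}.
$$
The excluded samples contribute $O(n^{-2})$ to $R_n$. Since $\kappa$ is continuous, the proof is complete. ∎

### A.3. Proof of Theorem 3

The proof adapts a holonomy argument familiar from the comparison of foliations with contact structures (Eliashberg and Thurston, 1998).

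We first find a smooth closed curve $\theta(\cdot)$ in $U$, of period one, with $L_2\dot\theta>0$ everywhere. Start at a point where some $B_{ij}\ne0$. Let $\psi$ traverse a circle of small radius $h$ in the plane spanned by the $\psi$-components of $H_i$ and $H_j$, and solve $\dot\nu=A\dot\psi+b$ for a constant $b\ge0$. For one orientation of the circle, the net change of $\nu$ is
$$b-c_0h^2+O(h^3+bh),\qquad c_0>0 .$$
Some positive $b=O(h^2)$ makes this change zero, which gives the curve.

Suppose the theorem fails, so that $\sup_UR_n\to0$ along a sequence of continuous reparametrizations. After a reflection if necessary, $\lambda$ is strictly increasing in $\nu$ for every $\psi$. Let $\theta_j=\theta(j/\lceil\sqrt n\rceil)$, and let $P_j$ be $N(\theta_j,(nV(\theta_j))^{-1})$ conditioned on $\Theta$. All limits below are uniform in $j$.

For each $\delta>0$, the event $\{\sqrt n|\widehat\theta-\theta_j|\le\delta\}$ has $\mathbb P_{\theta_j}$-probability bounded away from zero, by Lemma 2(c). For large $n$ it therefore contains a regular sample with $G_n\le\delta$. The posterior of that sample is within $C\delta+o(1)$ of $P_j$ in $L^1$. Since $\delta$ is arbitrary, (5) shows that the law of $(\psi,\lambda)$ under $P_j$ is within $o(1)$ of the product of its marginals.

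The variable $\lambda$ has no atoms under $P_j$. Let $l_j$ be a median, and put
$$\mathcal S_j=\{\lambda>l_j\},\qquad\mathcal S_j'=\{L_2(\theta_j)(\theta-\theta_j)>0\}.$$
The conditional $P_j$-probabilities of both sets given $\psi$ tend to $1/2$ in mean. For fixed $\psi$ both sets are upper intervals in $\nu$, so one contains the other. Hence $P_j(\mathcal S_j\triangle\mathcal S_j')\to0$. The same holds under $P_{j+1}$, whose $\chi^2$-divergence from $P_j$ is bounded.

On the other hand, $\sqrt nL_2(\theta_j)(\theta_{j+1}-\theta_j)$ is bounded below by a positive constant. Thus $P_{j+1}(\mathcal S_j')\ge1/2+c'$ for some $c'>0$. For large $n$ we obtain $P_{j+1}(\lambda>l_j)>1/2$, and so $l_{j+1}>l_j$ for every $j$. This is impossible around a closed curve. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1. Proof of Lemma 1

For $\Sigma\succeq0$ we have $\inf_{J\succ0}\frac12\operatorname{tr}(J+\Sigma J^{-1})=\operatorname{tr}\Sigma^{1/2}$. This gives the first formula. It exhibits $\kappa$ as a quotient of the nuclear norm $\|\cdot\|_*$ of the matrix obtained by stacking the $E^k$, so $\kappa$ is a norm. For $d_2=1$ we have $\|B^1\|_*\le2\|E^1\|_*$, with equality at $E^1=B^1/2$.

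For the inequalities, fix $J$ and work in its eigenbasis, with eigenvalues $J_i$. Minimizing over each pair $(E_{ij},E_{ji})$ reduces the expression in braces in (3) to
$$\operatorname{tr}J+\sum_{i<j}\frac{|B_{ij}|^2}{J_i+J_j}.$$
The bound $J_i+J_j\le\operatorname{tr}J$ gives $\kappa\ge|B|$. Optimizing over multiples of the identity gives the upper bound. ∎

### B.2. Proof of Lemma 2

Let $\theta_0$ be the true parameter. The function $\ell(\cdot\,;x)$ is $C\bar\ell(x)$-Lipschitz. Bernstein's inequality on a finite net shows that, outside an event of exponentially small probability, $n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}$ is uniformly within any fixed tolerance of $-D(\mathbb P_{\theta_0}\|\mathbb P_\theta)$. By identifiability, compactness and Pinsker's inequality, this divergence is bounded away from zero on $\{|\theta-\theta_0|\ge\delta\}$. This proves (a).

Bernstein's inequality also gives, with probability $1-O(n^{-2})$,
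$$
|\nabla\ell_n(\theta_0)|+\|\nabla^2\ell_n(\theta_0)+nV(\theta_0)\|\le C\sqrt{nT},\qquad\sup_\theta\|\nabla^3\ell_n(\theta)\|\le Cn .
$$
Thus $\ell_n/n$ is strongly concave on a fixed neighbourhood of $\theta_0$. Taylor's theorem gives $\sqrt n|\widehat\theta-\theta_0|\le C\sqrt T$, the quadratic expansion in (b), and
$$
\sqrt n(\widehat\theta-\theta_0)=V(\theta_0)^{-1}n^{-1/2}\nabla\ell_n(\theta_0)+\widetilde O(\varepsilon^2).
$$
Strong concavity and the first paragraph give $\ell_n(\theta)-\ell_n(\widehat\theta)\le-cn|\theta-\widehat\theta|^2$ on all of $\Theta$. Since $\pi$ is smooth and positive, the tail bound and the $L^1$ bound in (b) follow.

For (c), replace $\sqrt n(\widehat\theta-\theta_0)$ by the normalized score in the last display. Then replace its summands one at a time by Gaussian vectors with the same covariance, as in Lindeberg's argument. The total error in the second step is at most $C\|\nabla^3\phi\|_\infty/\sqrt n$. ∎

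### B.3. Proof of Lemma 3

Let $Q=Q_1\otimes Q_2$ and $D=D(Q\|P)$. By Pinsker's inequality, $Q$ and its marginals are within $\sqrt{2D}$ of $P$ and its marginals in $L^1$. The triangle inequality gives (5).

Put $\phi=(a-\mathbb E_Pa)\cdot\zeta$, so that $|\phi|\le2b^2$ and $\mathbb E_P\phi=\mathbb E_P[a\cdot\zeta]$. Since $Q$ is a product measure,
$$|\mathbb E_Q\phi|\le|\mathbb E_Qa-\mathbb E_Pa|\,|\mathbb E_Q\zeta-\mathbb E_P\zeta|\le2b^2D .$$
By (5), $\mathbb E_P\phi^2\le\sigma\,\mathbb E_P|a|^2+Cb^4\sqrt D$. The Donsker–Varadhan inequality and a Taylor expansion give
$$
D\ge-\varepsilon\mathbb E_Q\phi-\log\mathbb E_Pe^{-\varepsilon\phi}\ge-2b^2\varepsilon D+\varepsilon\mathbb E_P\phi-\tfrac12\varepsilon^2\mathbb E_P\phi^2-Cb^6\varepsilon^3 .
$$
Use $\varepsilon^2\sqrt D\le\varepsilon D+\varepsilon^3$ and take the infimum over $Q$. This proves the claim with $G$ in place of $G\wedge1$. The right side of the claim is at most $\varepsilon b^2\le1$, so the truncated form also holds. ∎

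### B.4. Proof of Lemma 4

Let $q$ be the marginal density of $u$. With expectations taken under $p$, define
$$b_i(u)=\mathbb E[s_i\mid u],\qquad c_i(u)=\mathbb E[s_i\,(t-F(u))\mid u]\in\mathbb R^{d_2}.$$
Bessel's inequality and $\sigma\le1$ give

$$
\int|s|^2p\ge\sum_i\int\big(b_i^2+|c_i|^2\big)q . \tag{19}
$$

Integrate the equation $\mathcal H_ip=s_ip$ in $t$ against $1$ and against $t$, which the moment assumptions permit. This gives
$$\partial_iq=b_iq,\qquad \partial_i(qF)=(\alpha_i+c_i+b_iF)\,q .$$
Thus $q$ and $qF$ are locally absolutely continuous on almost every line parallel to the $i$th axis. On such a line, $\partial_iF=\alpha_i+c_i$ almost everywhere on $\{q>0\}$.

Fix $k$, and put $\Psi=\sqrt q\,e^{\mathrm iF^k}$ and $\mathcal D_i=\partial_i-\mathrm i\alpha_i^k$, where $\mathrm i=\sqrt{-1}$. Apply the chain rule on lines to $(\sqrt q-\epsilon)_+e^{\mathrm iF^k}$ and let $\epsilon\downarrow0$. We find that $\Psi\in H^1(\mathbb R^{d_1})$, that $|u|\Psi\in L^2$, and that
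$$\mathcal D_i\Psi=(b_i/2+\mathrm ic_i^k)\Psi .$$

By (2), $[\mathcal D_i,\mathcal D_j]=-\mathrm iB_{ij}^k$. For smooth compactly supported functions, integration by parts therefore gives
$$B_{ij}^k\int|\Psi|^2=2\operatorname{Im}\int\overline{\mathcal D_i\Psi}\,\mathcal D_j\Psi .$$
The identity extends to our $\Psi$ by density, and yields
$$B_{ij}^k=\int(b_ic_j^k-c_i^kb_j)\,q .$$
Hence the matrices with entries $E_{ij}^k=-\int c_i^kb_j\,q$ satisfy the constraint in (3).

The matrix $J=\int bb^\top q$ is positive definite, since a probability density cannot be constant along a direction. Projecting each $c_i^k$ onto the span of the $b_j$ in $L^2(q)$ gives
$$\sum_i\int(c_i^k)^2q\ge\operatorname{tr}(E^kJ^{-1}E^{k\top}).$$
The lemma follows from (19) and (3). ∎

### B.5. Proof of Lemma 5

Let $I=[0,1]^{d_2}$. For a smooth positive density on a box, the successive conditional distribution functions define a diffeomorphism onto $I$ that sends the density to the uniform law. This is the Knothe–Rosenblatt map, and it depends smoothly on parameters. Applying it to $\pi(\nu\mid\psi)$, we may assume that $\Theta_2=I$ and that $\nu$ given $\psi$ is uniform.

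The measure $\mu$ is the image of the uniform law on $I$ under a Borel map. Pulling back $w$ and $f$ by this map does not increase the gap, so we may also assume that $\Lambda=I$ with the uniform law. From now on $w$ denotes the conditional density of $\lambda$ given $\psi$.

**Approximation by bijections.** Choose smooth conditional densities $w_j\to w$ in $L^1(\Theta_1\times I)$, uniformly bounded above and below. Let $g_j(\psi,\cdot)$ be the Knothe–Rosenblatt map of $w_j(\psi,\cdot)$. Put $h_j=f\circ g_j^{-1}$, with compositions and inverses taken at fixed $\psi$. The image of the uniform law under $h_j(\psi,\cdot)$ is within $\|w_j(\psi,\cdot)-w(\psi,\cdot)\|_1$ of the uniform law.

Divide $\Theta_1$ into small cells and $I$ into equal subcubes of diameter at most $1/j$. With fine enough grids, $h_j$ is within $1/j$ in $L^1$ of a function that is constant on each product of a cell and a subcube. For each cell, compare the empirical measure of the values of this function with that of the centres of the subcubes. Their Wasserstein-1 distance, averaged over cells, tends to zero. By Birkhoff's theorem, each distance is attained by a permutation.

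Hence $\|h_j-\sigma_j\|_{L^1}\to0$, where on each cell $\sigma_j(\psi,\cdot)$ permutes the subcubes by translations. Since $\sigma_j$ preserves volume, $f_j=\sigma_j\circ g_j$ is a reparametrization with conditional density $w_j$. Since the $w_j$ are bounded below, $f_j\to f$ in $L^1$.

**Smoothing when $d_2\ge2$.** Every permutation of subcubes is an $L^1$ limit of time-one maps of smooth volume-preserving isotopies supported in the interior of $I$ (see Brenier and Gangbo, 2003). We recall the reason. It suffices to exchange two adjacent cubes. This exchange is a half-turn of their union in a coordinate plane, followed by a half-turn of each cube. A half-turn of a box is approximated by an area-preserving flow along nested centrally symmetric convex curves, cut off near the centre and near the boundary.

On each cell of $\Theta_1$, run such an isotopy up to time $c(\psi)$, where $c$ is smooth, equals one on most of the cell and vanishes near its boundary. This replaces $\sigma_j$ by a smooth family of volume-preserving diffeomorphisms, and we can still ensure that $f_j\to f$ in $L^1$.

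**Convergence of the risk.** Fix a sample and a product measure $Q$ with $D(Q\|\widetilde\Pi_n)<\infty$. Then $Q$ is absolutely continuous. Passing from $(w,f)$ to $(w_j,f_j)$ changes its ELBO by
$$
\mathbb E_Q\big[\ell_n(\psi,f_j)-\ell_n(\psi,f)+\log(w_j/w)\big],
$$
which tends to zero by bounded convergence. The corresponding gaps therefore satisfy $\limsup_jG_n^{(j)}\le G_n$ for every sample.

It follows that $\mathbb E_\theta(G_n^{(j)}\wedge1-G_n\wedge1)_+\to0$ for each $\theta$. The convergence is uniform in $\theta$, because the family of laws of $X^n$ is compact in $L^1$. A large enough $j$ proves the lemma. ∎
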